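\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\allowdisplaybreaks

\title{Noisy Matrix Completion under Selection on the Noise:\\
Shared Factors Determine Identifiability and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A data matrix and its missingness pattern can be described by two low-rank models with
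shared factors. The existing theory for this model assumes that the noise is independent of
the missingness, and then sharing factors does not improve the rate of estimation. We remove
this assumption and give every row its own unknown selection bias, an arbitrary Lipschitz
function of the log-odds of observation. No covariates or instruments are observed, and the
noise belongs to no parametric family. We show that the target is identifiable, up to row
intercepts, exactly when a small matrix pencil satisfies a rank condition. We then find the
minimax rate for almost every identifiable shared structure. With about $d$ observations per
row, the mean squared error is of order $d^{-1/2}$, $d^{-1}\log d$ or $d^{-1}$, according to
the numbers of shared and private factors. Thus sharing factors can change the rate, and in
most configurations the unknown selection mechanisms cost only a constant factor. For fixed
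latent dimensions, a polynomial-time estimator attains these rates whenever $d\ge\log^3 n$.
Its analysis rests on a Korn-type rigidity inequality for matrices.
\end{abstract}

\section{Introduction}

In noisy matrix completion, one estimates a low-rank target from a small set of noisy
entries. If the matrix is roughly square, its rank is fixed, and about $d$ entries per row
are observed independently of the noise, then the optimal mean squared error is of order
$1/d$ (Koltchinskii et al., 2011; Klopp, 2015). In rating data, however, users choose what to
rate (Marlin et al., 2007). The choice reflects their systematic tastes, which form the
target. It also reflects their idiosyncratic liking for a particular item, which forms the
noise. In the latter case the observed entries are themselves biased, and weighting them by
inverse observation probabilities does not remove the bias.

Much of the literature treats the first kind of dependence only. This includes methods based
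on low-rank observation probabilities (Ma and Chen, 2019; Mao et al., 2021), on probabilities
that depend on the target (Bhattacharya and Chatterjee, 2022), and on selection through
latent factors (Jedra et al., 2023; Agarwal et al., 2026). Work on the second kind requires
other structure. Sportisse et al.\ (2020) use a parametric mechanism, and Jin et al.\ (2022)
use observed covariates. Li et al.\ (2024) and A et al.\ (2025) obtain nearly optimal rates
when the entries follow a semiparametric exponential family and the mechanism is separable:
an entry with value $y$ is seen with probability $a_{ij}\pi(y)$, for one function $\pi$
common to all entries.

Our starting point is the framework of Chen, Niu, Xu and Zhu (2026). It couples a low-rank
model for the data with a logistic low-rank model for the missingness through partially
shared embeddings. Their formulation leaves the dependence between noise and missingness
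open, but their guarantees assume independence. Under that assumption they obtain the rate
$1/d$ for $d\gtrsim\sqrt n$, and they explain why shared structure should not improve it.
This leaves the question of what the missingness pattern can do when the observed entries are
biased.

We answer this question for selection of the type introduced by Heckman (1979), where the
bias is a function of the observation probability. In regression, an unknown function of this
kind is removed with an observed variable that affects only selection (Ahn and Powell, 1993;
Das et al., 2003), or with a selection index that is nonlinear in observed covariates (Kim
and Lee, 2025). Here all covariates are latent, the index is linear in them, and each of the
$n$ rows has a different unknown function. Our results are as follows. First, we give a
necessary and sufficient condition for identifiability. Column factors that are private to
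the missingness act as instruments, and the data reveal which factors they are. Second, we
determine the minimax rate up to constants. It has three regimes, and sharing more row
factors can move the problem from the slowest regime to the fastest. Third, we attain the
rate in polynomial time, without an initialization assumption and down to $d=\log^3n$. To our
knowledge, these are the first guarantees for matrix completion under unknown Heckman-type
selection. Our model and the separable exponential-family model do not contain one another.

Section~\ref{sec:model} introduces the model and characterizes identifiability.
Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:theory} gives the
minimax rate. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendix.

\section{A Joint Low-Rank Model with Dependent Noise}\label{sec:model}

Let $Y\in\R^{n\times p}$ be the complete data, and let $Z\in\{0,1\}^{n\times p}$ indicate the
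observed entries. We see $Z$ and the entrywise product $Z\circ Y$.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm,
$\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_\infty$ for the largest absolute entry.
The $l$-th singular value is $\sigma_l(\cdot)$, and $\sigma(t)=(1+e^{-t})^{-1}$. The
projections onto a subspace $V$ and its orthogonal complement are $\cP_V$ and $\cP_V^\perp$.
The open centered ball of radius $t$ is $\mathbb B(t)$, and $u\wedge v=uv^\top-vu^\top$.

\subsection{Low-Rank Models and Selection Bias}

Fix dimensions $K_1\ge1$, $K_2\ge2$ and $\max(K_1,K_2)\le r,s\le K_1+K_2$. A \emph{coupling}
is a pair $A=(A_1,A_2)$ of $s\times r$ matrices with
\[
\rank(A_m)=K_m,\qquad \ker A_1\cap\ker A_2=\{0\},\qquad \spn(A_1)+\spn(A_2)=\R^s .
\]
In the notation of Chen et al.\ (2026), $A_m=R_mL_m^\top$ with $L_m\in\R^{r\times K_m}$ and
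$R_m\in\R^{s\times K_m}$, and these are their full-rank conditions. Row $i$ has an embedding
$g_i\in\R^r$, and column $j$ has an embedding $h_j\in\R^s$. For a sparsity level
$\pi\in(0,1]$, put
\[
\Theta_{1,ij}=\alpha_{1,i}+h_j^\top A_1g_i,\qquad
\Theta_{2,ij}=\log\pi+\alpha_{2,i}+h_j^\top A_2g_i .
\]
Conditionally on the parameters, $Y=\Theta_1+E$ with $\E E_{ij}=0$, and
\begin{equation}\label{eq:model}
\PP(Z_{ij}=1)=\pi_{ij}:=\sigma(\Theta_{2,ij}),\qquad
\E[E_{ij}\mid Z_{ij}=1]=\lambda_i(\Theta_{2,ij}).
\end{equation}
The functions $\lambda_1,\dots,\lambda_n$ are unknown. Independence of $E$ and $Z$
corresponds to $\lambda_i=0$. We fix a constant $B\ge5$ and make two assumptions.

\begin{assumption}[Design]\label{ass:design}
We have $n/B\le p\le Bn$ and $d:=p\pi\ge\log^3n$. The $h_j$ are i.i.d. Their density $\mu$
takes values in $[1/B,B]$ on an open convex set $\Omega$ with
$\mathbb B(1/B)\subset\Omega\subset\mathbb B(B)$, and vanishes elsewhere. The $g_i$ are
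i.i.d.\ and independent of $H=(h_j)_j$. Their density is at most $B$, is at least $1/B$ on
$\mathbb B(1/B)$, and vanishes outside $\mathbb B(B)$.
\end{assumption}

\begin{assumption}[Data generating process]\label{ass:dgp}
The row parameters $\xi_i=(g_i,\alpha_{1,i},\alpha_{2,i},\lambda_i)$ are independent of each
other and of $H$. We have $|\alpha_{m,i}|\le B$, and $\lambda_i$ is $B$-Lipschitz. Given all
parameters, the pairs $(E_{ij},Z_{ij})$ are independent. Their laws depend only on
$(i,j,\xi_i,h_j)$, and satisfy \eqref{eq:model} and $\E[e^{|E_{ij}|/B}\mid Z_{ij}=1]\le2$.
\end{assumption}

Let $\mathcal M(A)$ be the set of all such models with coupling $A$. The densities are
unknown, and $\lambda_i$ may depend on $g_i$ in any way. The main example is \emph{threshold
selection}: $Z_{ij}=1\{U_{ij}\le\Theta_{2,ij}\}$, where $U_{ij}$ is standard logistic and
$(E_{ij},U_{ij})$ has a row-specific joint law. There the Lipschitz property requires no
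smoothness of the joint law.

\begin{proposition}\label{prop:threshold}
Let $U$ be standard logistic.
\begin{enumerate}
\item[(i)] If $|\E[E\mid U]|\le B/2$, then $t\mapsto\E[E\mid U\le t]$ is $B$-Lipschitz.
\item[(ii)] Let $\varsigma>0$, and let $\lambda$ have compact support in $(-\infty,t_0]$ and
Lipschitz constant at most $\varsigma\sigma(-t_0)$. There is a law of $(E,U)$ such that
$E/\varsigma$ is standard logistic and, for every $t$, so is $(E-\lambda(t))/\varsigma$ given
$U\le t$.
\end{enumerate}
\end{proposition}

In (ii), $\lambda$ can be a nonzero constant on the range of $\Theta_2$. Hence the intercepts
$\alpha_{1,i}$ cannot be identified, and we use the loss
\[
\ell(\hat\Theta,\Theta_1)=\min_{\alpha\in\R^n}\frac1{np}\,|\hat\Theta-\Theta_1-\alpha1_p^\top|^2 .
\]
It measures the error in comparisons between items for the same user.

\subsection{The Shared Linear Structure}

The coupling enters our results through the following condition.

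\begin{condition}\label{cond}
A coupling is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\rank(A_1+tA_2)>K_1$ for every real $t\ne0$;
\item[(R2)] $A_2(\ker A_1)\not\subset\spn(A_1)$;
\item[(R3)] $\dim\{\spn(A_2)\cap A_1(\ker A_2)\}=\max(r-s,0)$.
\end{enumerate}
\end{condition}

The substantive requirement is (R1). The other two say that certain subspaces are in general
position.

\begin{proposition}\label{prop:generic}
If $\min(r,s)=K_1$, then (R1) always fails. If $\min(r,s)>K_1$, then (R2) and (R3) hold for
Lebesgue almost every $(L_1,L_2,R_1,R_2)$. If also $\max(r,s)\ge K_1+2$, so does (R1).
\end{proposition}

In the remaining case $r=s=K_1+1$, condition (R1) says that $\det(A_1+tA_2)$ has no nonzero
real root.

\subsection{Identifiability of the Target}

\begin{theorem}\label{thm:ident}
Let $A$ be a coupling.
\begin{enumerate}
\item[(i)] If (R1) holds, the estimator of Section~\ref{sec:est} satisfies
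$\sup_{\mathcal M(A)}\E\,\ell(\hat\Theta,\Theta_1)\to0$ as $n\to\infty$.
\item[(ii)] If (R1) fails and $B$ is large enough, then $\mathcal M(A)$ contains a threshold
model whose observed data have the same law as those of a second model with independent
noise. The target $\Theta_1'$ of the second model has rank at most $K_1$, and no estimator is
consistent in both models.
\end{enumerate}
\end{theorem}

Thus, although there are $n$ unknown functions, the only obstruction is a linear bias whose
slope is common to all rows. This bias also shows that a correction is needed in identifiable
cases. It makes the observed data look exactly like data with independent noise and the
low-rank target $\Theta_1+t(\Theta_2-\log\pi)$. Any method that is consistent for general
bounded low-rank targets under independence then converges to the wrong matrix.

\section{Model Estimation}\label{sec:est}

By rotating $\R^s$, assume that $\spn(A_2)=\R^{K_2}\times\{0\}$. Put $k=s-K_2$, and write
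\[
h_j=(x_j,y_j),\qquad A_2g_i=(u_i,0),\qquad A_1g_i=b_i=(\beta_i,\gamma_i)
\quad\text{in }\R^{K_2}\times\R^k .
\]
The estimator does not use this rotation. By \eqref{eq:model},
\begin{equation}\label{eq:M}
M_{ij}:=\E[Y_{ij}\mid Z_{ij}=1]=\gamma_i^\top y_j+\beta_i^\top x_j+f_i(u_i^\top x_j),
\end{equation}
where $f_i(t)=\alpha_{1,i}+\lambda_i(\log\pi+\alpha_{2,i}+t)$. In general $M$ does not have
low rank. Moreover, $d$ observations determine a Lipschitz function only to squared error
$d^{-2/3}$. The procedure must therefore succeed without estimating the $f_i$ accurately.

Split the rows into three nearly equal folds $I_1,I_2,I_3$. Let $\av_j$ denote the average
over columns, $\av_i$ the average over $I_1$, and $\|\cdot\|_{\av}$ the corresponding root
mean square. For a matrix $X$ restricted to the rows $I_1$, put
$\|X\|_\circ=\|X\|/\sqrt{|I_1|p}$. Let $\cL$ be the set of $1$-Lipschitz functions
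$f:\R\to\R$ with $|f(0)|\le1$. The procedure takes as input the latent dimensions, $\pi$, and
constant radii $B_1,\dots,B_7$. Each radius is chosen sufficiently large given the preceding
ones. A constant factor error in $\pi$ is absorbed by $\alpha_{2,i}$.

\subsection{Recovering the Column Embeddings}

\paragraph{Step 1: the missingness model.}
On the rows $I_1$, minimize the negative log-likelihood of $Z$ at log-odds $\log\pi+X$, plus
$B_1\sqrt d\,\|X\|_*$, over $\|X\|_\infty\le B_1$. This is a version of one-bit matrix
estimation (Davenport et al., 2014). Center each row of the solution, and form the
$p\times K_2$ matrix of its leading right singular vectors. Multiply this matrix by $\sqrt p$
and project its rows onto the closed ball of radius $B_1$. Call them $\hat x_j$.

For every $i\le n$, fit a logistic regression of $(Z_{ij})_j$ on $(1,\hat x_j)$ with offset
$\log\pi$ and coefficients $|(\hat\alpha_i,\hat u_i)|\le B_2$. With the fitted probabilities,
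set $\hat M_{ij}=Z_{ij}Y_{ij}/\hat\pi_{ij}$.

\medskip
The later steps use column weights that cancel the unknown functions, in the spirit of
minimax balancing (Hirshberg and Wager, 2021). Let $\mathcal N$ be a $1/p$-net of the unit
sphere of $\R^{K_2}$. For vector-valued weights $w=(w_j)_j$ and $v\in\mathcal N$, define
\[
D_v(w)=\sup_{f\in\cL}\big\|\av_j w_jf(v^\top\hat x_j)\big\|_\infty .
\]
Steps 2 and 3 are skipped if $k=0$.

\paragraph{Step 2: loadings on the factors $y_j$.}
Let $\phi^1,\dots,\phi^{|I_1|}$ be a basis of left singular vectors of $\hat M$ on $I_1$, in
decreasing order and scaled so that $\|\phi^l\|_{\av}=1$. For a set $S$ of $k$ indices, put
$\phi_i^S=(\phi_i^l)_{l\in S}$. Minimize $\max_{v\in\mathcal N}D_v(w)$ over $S$ and
$w_j\in\R^k$, subject to
\[
|w_j|\le B_3,\qquad \av_i\phi_i^S\hat\gamma_i^\top=I,\qquad\text{where }
\hat\gamma_i:=\av_jw_j\hat M_{ij}.
\]
Keep the resulting $\hat\gamma_i$. If the problem is infeasible, output zero.

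\paragraph{Step 3: the factors $y_j$.}
Over $|\tilde y_j|,|\tilde\beta_i|\le B_4$ and $\tilde f_i\in B_4\cL$, minimize
\[
\Big\|\Big(\hat M_{ij}-\hat\gamma_i^\top\tilde y_j-\tilde\beta_i^\top\hat x_j
-\tilde f_i(\hat u_i^\top\hat x_j)\Big)_{ij}\Big\|_\circ .
\]
Call the minimizing factors $\hat y_j$, and put $\hat h_j=(\hat x_j,\hat y_j)$.

\subsection{Removing the Selection Bias}

\paragraph{Step 4: reduction to one scalar per row.}
Let $\cP_v^\perp$ be the projection of $\R^s$ orthogonal to $(v,0)$. Choose
$\hat w_j\in\R^s$ to minimize
\[
\|\av_jw_j\hat h_j^\top-I\|+|\av_jw_j|+\max_{v\in\mathcal N}D_v(\cP_v^\perp w)
\quad\text{over }|w_j|\le B_5 .
\]
For $i\notin I_1$, set $\hat b_i=\av_j\hat w_j\hat M_{ij}$ and $\hat z_i=(\hat u_i,\hat b_i)$.

These weights imitate an average derivative (Stoker, 1986). The gradient of $f_i(u_i^\top x)$
is parallel to $u_i$, so the bias of $\hat b_i$ is a scalar multiple of $(u_i,0)$. To express
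this, define on $\R^{K_2}\times\R^s$
\[
z(g)=(u,b),\qquad V_*=\{z(g):g\in\R^r\},\qquad N(u,b)=(0,(u,0)),
\]
where $(u,0)=A_2g$ and $b=A_1g$ in the first formula. Note that $N^2=0$ and $\dim V_*=r$. Up
to a change of coordinates, $\hat z_i$ estimates $z(g_i)+\theta_iNz(g_i)$ for a bounded
scalar $\theta_i$.

\paragraph{Step 5: the shared structure.}
Let $\mathcal V$ be the compact set of $r$-dimensional subspaces of $\R^{K_2}\times\R^s$
whose projection onto $\R^s$ has dimension at most $K_1$. It contains $V_*$. Put
\[
\rho_{V,L}(z)=\min_{|t|\le L}\dist(z+tNz,V).
\]
Let $\hat V$ minimize $\mathcal J(V)=|I_2|^{-1}\sum_{i\in I_2}\rho_{V,B_6}(\hat z_i)$ over a
$1/n$-net of $\mathcal V$ of polynomial size, in the metric $\|\cP_V-\cP_{V'}\|$.

\paragraph{Step 6: completion.}
For $i\in I_3$, let $\hat t_i$ attain the minimum in $\rho_{\hat V,B_6}(\hat z_i)$. Output
$\hat\Theta_{ij}=\{\hat b_i+\hat t_i(\hat u_i,0)\}^\top\hat h_j$, clipped to $[-B_7,B_7]$.
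Permute the folds cyclically to obtain the other rows.

\medskip
The optimization problems in Steps 1--4 are convex, with one problem for each $S$ in Step 2.
Lipschitz functions enter them only through finitely many values. Step 5 searches a set of
polynomial size. The procedure therefore runs in polynomial time for fixed latent dimensions.

\section{Theoretical Results}\label{sec:theory}

Let $\mathcal A$ be a compact set of couplings. Positive constants $c,C$ may change from line
to line. They depend only on $B$, the latent dimensions, $\mathcal A$ and the radii, and $n$
is assumed sufficiently large in terms of the same quantities. The radii depend only on $B$,
the dimensions and $\mathcal A$.

\subsection{A Rigidity Inequality}

Step 3 fits $|I_1|$ nonparametric functions and controls the residual only in operator norm.
The next lemma shows that the factors $y_j$ are nevertheless determined, up to an affine
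function of $x_j$, with no loss in the rate.

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose that Assumption~\ref{ass:design} holds, $r>K_1$ and $k\ge1$. With probability at
least $1-C/n$, the following holds for all $\delta_j\in\R^k$, $|\check\beta_i|\le1$ and
$\check f_i\in\cL$. There is an affine map $a:\R^{K_2}\to\R^k$, with coefficients bounded by
$C$, such that
\[
\|\delta-a(x)\|_{\av}\le
C\Big\|\Big(\gamma_i^\top\delta_j+\check\beta_i^\top x_j+\check f_i(u_i^\top x_j)\Big)_{ij}\Big\|_\circ
+\frac C{\sqrt p}.
\]
\end{lemma}

The reason is that $u_i\check f_i(u_i^\top x)$ is a gradient field, whatever $\check f_i$ is.
Multiplying row $i$ by $u_i$, averaging over rows and taking the curl removes all the unknown
functions at once. What remains is an overdetermined first-order system for $\delta$. We
invert it in a negative Sobolev norm, as in the proof of Korn's inequality by Duvaut and
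Lions (1976). Together with the analysis of Steps 1 and 2, the lemma shows that $\hat h_j$
recovers an affine image of $h_j$ with mean squared error of order $1/d$.

\subsection{The Minimax Rate}

Define
\begin{equation}\label{eq:rate}
q=\underbrace{(s-K_1)}_{\substack{\text{column factors private}\\ \text{to the missingness}}}
+\underbrace{(K_1+K_2-r)}_{\text{shared row factors}},\qquad
\Psi(d)=\begin{cases}
d^{-1/2},&q=1,\\
d^{-1}\log d,&q=2<K_2,\\
d^{-1},&\text{otherwise.}
\end{cases}
\end{equation}
Condition (R1) implies $s>K_1$, and hence $q\ge1$.

\begin{theorem}\label{thm:main}
Let $\mathcal A$ be a compact set of regular couplings.
\begin{enumerate}
\item[(i)] The estimator of Section~\ref{sec:est} satisfies
\[
\sup_{A\in\mathcal A}\ \sup_{\mathcal M(A)}\E\,\ell(\hat\Theta,\Theta_1)\le C\Psi(d).
\]
\item[(ii)] For every $A\in\mathcal A$,
\[
\inf_{\tilde\Theta}\ \sup_{\mathcal M(A)}\E\,\ell(\tilde\Theta,\Theta_1)\ge c\Psi(d).
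\]
This holds for any fixed pair of embedding densities and for estimators that know $A$ and
$H$. It holds even within threshold models in which every $E_{ij}$ is standard logistic.
\end{enumerate}
\end{theorem}

The three regimes have a geometric explanation. The integer $q$ is the codimension of $V_*$.
Step 6 locates a row by intersecting $V_*$ with a line in the direction $Nz(g)$. If this
direction is at distance $\tau$ from $V_*$, the squared error is of order
$|u|^2\min\{1,(d\tau^2)^{-1}\}$. When $q<K_2$, a fraction of order $\tau^q$ of the rows have
distance at most $\tau$ and $|u|$ of order one. The risk is then of order
$\int_0^1\min\{1,(d\tau^2)^{-1}\}\tau^{q-1}\,d\tau$. When $q\ge K_2$, the distance is
comparable to $|u|$, and no row is hard.

In the third regime, the rate is the same as under independence. This regime includes almost
every coupling with the dimensions $(K_1,K_2,r,s)=(8,10,12,10)$ that Chen et al.\ (2026)
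select for MovieLens, where $q=8$.

In contrast to the independent case, shared factors can improve the rate. Too much sharing,
however, destroys identifiability. For $K_1=3$, $K_2=s=4$ and almost every coupling, all four
possibilities occur:
\begin{center}
\begin{tabular}{l|cccc}
shared row factors, $7-r$ & 0 & 1 & 2 & 3\\ \hline
minimax rate & $d^{-1/2}$ & $d^{-1}\log d$ & $d^{-1}$ & not identifiable
\end{tabular}
\end{center}
In the last column, $\det(A_1+tA_2)$ is a quartic with a simple root at zero, so it has a
second real root.

\section{Discussion}\label{sec:disc}

When selection depends on the noise, the missingness pattern supplies the instruments needed
to correct the observed values. The pencil $A_1+tA_2$ decides whether the correction is
possible, and a count of shared and private factors decides its accuracy.

Several questions remain. First, we assume a known logistic link, $K_2\ge2$, and observation
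probabilities of a common order. We also assume continuously distributed embeddings, whereas
Chen et al.\ (2026) allow fixed ones. Second, our constants are not explicit in the latent
dimensions, and the exponent in the running time grows with them. We have not implemented the
estimator, and a gradient method with the same guarantee would be useful. Finally, we prove
consistency but no rate for the exceptional couplings that satisfy (R1) and violate (R2) or
(R3).

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
(i) Put $m(t)=\E[E\mid U=t]$. The function
$\lambda(t)=\sigma(t)^{-1}\int_{-\infty}^tm\sigma'$ is locally absolutely continuous, and
$\lambda'=(1-\sigma)(m-\lambda)$. Both $|m|$ and $|\lambda|$ are at most $B/2$.

(ii) Put $F(t,e)=\sigma(t)\varsigma^{-1}\sigma'((e-\lambda(t))/\varsigma)$. Since
$|(\log\sigma')'|\le1$,
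\[
\partial_t\log F\ge1-\sigma(t)-|\lambda'(t)|/\varsigma\ge0 .
\]
Take $\partial_tF$ as the density of $(U,E)$. Then $\PP(U\le t,E\in de)=F(t,e)\,de$, which
gives both marginals and the conditional law.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The first claim follows from $\rank(A_1+tA_2)\le\min(r,s)$. For the rest, fix $L_1,L_2$ of
full column rank with $(L_1\ L_2)$ of rank $r$. The subspace $L_2^\top\ker L_1^\top$ is
nonzero and $s>K_1$, so (R2) holds for almost all $(R_1,R_2)$. The subspaces $\spn(R_2)$ and
$R_1L_1^\top\ker L_2^\top$ have dimensions $K_2$ and $r-K_2$, and are in general position for
almost all $(R_1,R_2)$. This gives (R3).

For $t\ne0$, the linear map $(R_1,R_2)\mapsto A_1+tA_2$ is onto $\R^{s\times r}$. The
preimage of the matrices of rank at most $K_1$ has codimension $(r-K_1)(s-K_1)\ge2$. The
union of these preimages over $t$ is semialgebraic of codimension at least one, and hence
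null.
\end{proof}

Both impossibility results use the following \emph{linear models}. Let $M_0\ge1$ bound
$|h^\top A_2g|$. Let $\Lambda$ be $1$-Lipschitz, equal to the identity on $[-M_0,M_0]$, and
zero outside $[-2M_0,2M_0]$. Set $\alpha_{m,i}=0$ and
$\lambda_i(t)=\theta_i\Lambda(t-\log\pi)$, where $|\theta_i|\le\varsigma\theta_*$ and
$\theta_*=\sigma(-2M_0)$. Proposition~\ref{prop:threshold}(ii) gives a threshold model in
which
\begin{equation}\label{eq:linear}
Y_{ij}\mid Z_{ij}=1\ \sim\ h_j^\top(A_1+\theta_iA_2)g_i+\varsigma\cdot\text{logistic}.
\end{equation}
Assumption~\ref{ass:dgp} holds for $B$ large enough. If $\varsigma=1$, it holds for every
$B\ge5$: then $|\lambda_i|\le1$, and the exponential moment is at most
$e^{1/B}\{1+2/(B-1)\}\le2$.

\begin{proof}[Proof of Theorem~\ref{thm:ident}(ii)]
Let $t\ne0$ violate (R1). Take $\theta_i=t$ and $\varsigma=\max(1,|t|/\theta_*)$. By
\eqref{eq:linear}, the embeddings and the observed data have the same joint law as in the
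model with target $\Theta'_{1,ij}=h_j^\top(A_1+tA_2)g_i$ and independent logistic noise. The
two risks of any estimator sum to at least $\frac12\E\,\ell(\Theta_1',\Theta_1)\ge ct^2$.
\end{proof}

Part (i) is proved at the end of Appendix~\ref{app:upper}.

\section{Proof of Lemma~\ref{lem:rigid}}

We use Ne\v cas's inequality. For $F\in L^2(\Omega)$ with Lebesgue mean $\bar F$,
\begin{equation}\label{eq:necas}
\|F-\bar F\|_{L^2(\Omega)}\le C\|\nabla F\|_{H^{-1}(\Omega)},
\end{equation}
where $H^{-1}$ is the dual of $H_0^1$ with the norm $\|\nabla\cdot\|_{L^2}$. This is the dual
form of Bogovski\u\i's bound for the divergence equation. Since $\Omega$ is star-shaped with
respect to $\mathbb B(1/B)$, the constant depends only on $s$ and $B$ (Galdi, 2011,
Lemma III.3.1). We also use a standard fact on locally dependent operators (see Bre\v sar and
\v Semrl, 1999).

\begin{lemma}\label{lem:parallel}
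If $P,Q$ are linear maps with $\rank Q\ge2$ and $Pg\wedge Qg=0$ for all $g$, then $P=tQ$ for
a scalar $t$.
\end{lemma}

\begin{proof}
Outside $\ker Q$ we have $Pg=t(g)Qg$. If $Qg$ and $Qg'$ are independent, evaluating at $g+g'$
gives $t(g)=t(g')$. Any two vectors outside $\ker Q$ can be compared with a common third. So
$P=tQ$ on a dense set.
\end{proof}

Condition on the $g_i$. Let $\mathcal F$ be the class of functions of $h=(x,y)$ of the form
\[
F(h)=a_0+a_1^\top x+\av_if_i(u_i^\top x),
\]
where $|(a_0,a_1)|\le1$ and the $f_i$ are $1$-Lipschitz and vanish at zero. The next lemma
compares norms on the sample and on $\Omega$. Its proof is a regularized leverage argument of
the kind used by Bach (2017).

\begin{lemma}\label{lem:transfer}
With probability at least $1-C/n$, every $F\in\mathcal F$ satisfies
\[
\|F\|_{L^2(\Omega)}\le C(\|F\|_{\av}+p^{-1/2}),\qquad
\|F\|_{\av}\le C(\|F\|_{L^2(\Omega)}+p^{-1/2}).
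\]
\end{lemma}

\begin{proof}
All arguments $u_i^\top x$ lie in a fixed bounded interval. Interpolating each $f_i$ linearly
on the grid $p^{-1}\mathbb Z$ changes $F$ by at most $1/p$. So we may work in the space of
parameters $\vartheta=(a_0,a_1,(f_i)_i)$ with piecewise linear $f_i$. It has dimension at
most $Cnp$. Give it the Hilbert norm
$|\vartheta|^2=|(a_0,a_1)|^2+\av_i\int(f_i')^2$, with the integral over that interval. Write
$F_\vartheta(h)=\langle\vartheta,\kappa(h)\rangle$ and $\Sigma=\E\kappa\kappa^\top$. The
parameters arising from $\mathcal F$ have $|\vartheta|\le C$.

Let $|\vartheta|=1$. Then $F_\vartheta$ is bounded by $C$ and is $\frac12$-H\"older with
constant $C$. If $|F_\vartheta(h_0)|=v$ at some $h_0\in\Omega$, then $|F_\vartheta|\ge v/2$
on $(1-cv^2)h_0+cv^2\Omega\subset\Omega$. Hence $\E F_\vartheta^2\ge cv^{2s+2}$, and
\[
\frac{v^2}{\E F_\vartheta^2+1/p}\le C\min(v^{-2s},pv^2)\le Cp^{s/(s+1)} .
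\]
With $\Sigma_p=\Sigma+I/p$, this says that
$|\Sigma_p^{-1/2}\kappa(h_0)|^2\le Cp^{s/(s+1)}$. The matrices
\[
\Sigma_p^{-1/2}\{\kappa(h_j)\kappa(h_j)^\top+I/p\}\Sigma_p^{-1/2}
\]
are therefore independent and positive semidefinite, with mean $I$ and norm at most
$Cp^{s/(s+1)}$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), their average
lies between $I/2$ and $2I$, except with probability $Cnp\exp(-cp^{1/(s+1)})$. Evaluate the
quadratic forms at $\vartheta$, and use $1/B\le\mu\le B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $\chi$ range over the monomials of degree two in $g$. Define a linear map on
$\R^{K_2\times k}$ by
\[
\mathcal T(J)=\big(\av_i\chi(g_i)\,u_i\wedge J\gamma_i\big)_\chi .
\]
We first show that it has a bounded left inverse. The linear maps $g\mapsto u$ and
$g\mapsto\gamma$ are onto, by the definition of a coupling. If $u\wedge J\gamma$ vanishes for
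all $g$, Lemma~\ref{lem:parallel} gives $J\gamma=tu$ for all $g$. Since $r>K_1$, there is a
nonzero $g\in\ker A_1$. It has $\gamma=0$ and $u\ne0$, so $t=0$ and $J=0$. By compactness of
$\mathcal A$ and the lower bound on the density,
\[
c|J|^2\le\E|u\wedge J\gamma|^2\le C|J|\,|\E\mathcal T(J)| .
\]
The second inequality follows by expanding one factor $u\wedge J\gamma$ in monomials. By
Chebyshev's inequality, with probability $1-C/n$ we have $|\mathcal T(J)|\ge c|J|$ for all
$J$, and $\Sigma_\gamma:=\av_i\gamma_i\gamma_i^\top\succeq cI$. Work on this event and on
that of Lemma~\ref{lem:transfer}.

Let $\Delta$ be the matrix in the statement, and put $\tau=\|\Delta\|_\circ+p^{-1/2}$. For
bounded row weights $v_i$, the array $(\av_iv_i\Delta_{ij})_j$ has root mean square at most
$C\tau$. Taking $v_i=\Sigma_\gamma^{-1}\gamma_i$ gives
\[
\|\delta-\Phi(x)\|_{\av}\le C\tau,\qquad
\Phi(x)=-\av_i\Sigma_\gamma^{-1}\gamma_i\{\check\beta_i^\top x+\check f_i(u_i^\top x)\}.
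\]
Next take $v_i=\chi(g_i)u_i$ and replace $\delta_j$ by $\Phi(x_j)$. This shows that the
vector fields
\[
F_\chi(x)=\av_i\chi(g_i)u_i\{\gamma_i^\top\Phi(x)+\check\beta_i^\top x+\check f_i(u_i^\top x)\}
\]
satisfy $\|F_\chi\|_{\av}\le C\tau$. The coordinates of $\Phi$ and $F_\chi$ belong to
$C\mathcal F$. Lemma~\ref{lem:transfer} therefore gives
$\|F_\chi\|_{L^2(\Omega)}\le C\tau$.

Write $(\curl F)_{ll'}=\partial_{l'}F_l-\partial_lF_{l'}$, and let $J(x)$ be the transposed
Jacobian of $\Phi$. Each $u_i\check f_i(u_i^\top x)$ is a gradient, so
\[
(\curl F_\chi)_\chi=\mathcal T(J(x))+\big(\av_i\chi(g_i)\,u_i\wedge\check\beta_i\big)_\chi .
\]
The left side has $H^{-1}(\Omega)$ norm at most $C\tau$. The last term is bounded and does
not depend on $x$. Applying the left inverse of $\mathcal T$ gives
$\|J-J_0\|_{H^{-1}}\le C\tau$ for a bounded constant matrix $J_0$.

The derivatives of $\Phi(x)-J_0^\top x$ in $y$ vanish. So \eqref{eq:necas} yields
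$\|\Phi-a\|_{L^2(\Omega)}\le C\tau$ for an affine map $a(x)$ with bounded coefficients. The
coordinates of $\Phi-a$ belong to $C\mathcal F$, and Lemma~\ref{lem:transfer} gives
$\|\Phi-a\|_{\av}\le C\tau$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

The assumptions imply $c\pi\le\pi_{ij}\le C\pi$, and $f_i\in C\cL$ in \eqref{eq:M}.
Sections~\ref{app:noise}--\ref{app:rows} use Condition~\ref{cond} only through $r>K_1$.

\subsection{The Noise Level}\label{app:noise}

Fix a smooth probability density $\varphi$ with compact support in $\mathbb B(1/B)$, and put
$\omega=-\nabla\varphi/\mu$ on $\Omega$. This function is bounded. For Lipschitz $F$,
integration by parts gives
\begin{equation}\label{eq:stein}
\E[\omega(h)F(h)]=\int\varphi\,\nabla F .
\end{equation}
We use $\omega$ only to show that Steps 2 and 4 have good feasible points.

Let $\eps_0$ be the largest deviation of a sample average from its expectation among the
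following functions: $gg^\top$ over $I_1$, and $h$, $hh^\top$, $\omega(h)h^\top$ and
$\omega(h)f(v^\top x)$ over the columns, with $f\in\cL$ and $|v|\le1$. Put $\Pi=(\pi_{ij})$
and $\bar M_{ij}=\E[|Y_{ij}|\mid Z_{ij}=1]$. Define
\[
\eps=d^{-1/2}+\eps_0+\frac{\|Z-\Pi\|_\circ}{\pi}
+\Big\|\Big(\frac{Z_{ij}Y_{ij}}{\pi_{ij}}\Big)-M\Big\|_\circ
+\Big\|\Big(\frac{Z_{ij}|Y_{ij}|}{\pi_{ij}}\Big)-\bar M\Big\|_\circ .
\]

We claim that $\E\eps^2\le C/d$. The functions defining $\eps_0$ form a bounded class with
sup-norm entropy at most $C/\tau$ at scale $\tau$. Hence $\E\eps_0^2\le C/p$ (van der Vaart
and Wellner, 1996, Theorem 2.14.1). For the matrices we use the following bound (Bandeira and
van Handel, 2016, Corollary 3.12 and Remark 3.13). If $X$ has independent centered entries
bounded by $b$, and the variances sum to at most $v$ in each row and column, then
\[
\PP(\|X\|>C\sqrt v+t)\le(n+p)e^{-t^2/(Cb^2)} .
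\]
Condition on the parameters. The entries $Z_{ij}$, $\pi Z_{ij}Y_{ij}/\pi_{ij}$ and
$\pi Z_{ij}|Y_{ij}|/\pi_{ij}$ have variance at most $C\pi$ and exponential tails. Truncate
them at $C\log n$ and center. The remainder has expected squared Frobenius norm at most one.
The bound with $v=Cd$ and $b=C\log n$ gives $\E\|X\|^2\le C(d+\log^3n)\le Cd$. Dividing by
$\pi^2|I_1|p\asymp d^2$ proves the claim.

The same bound gives $\|Z-\Pi\|\le C_0\sqrt d$ on $I_1$ with probability $1-C/n$, where $C_0$
does not depend on the radii. Let $\mathcal E$ be the event that this holds, that the
conclusion of Lemma~\ref{lem:rigid} holds if $k\ge1$, and that $\eps$ is below a small
constant, chosen after the radii. By Markov's inequality,
\begin{equation}\label{eq:event}
\E\eps^2\le C/d,\qquad\PP(\mathcal E^c)\le C/d .
\end{equation}
Let $\mathcal D$ be the $\sigma$-field generated by $H$ and all variables of the rows $I_1$.
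Then $\eps$ and $\mathcal E$ are $\mathcal D$-measurable. From now on we work on
$\mathcal E$. We write $X\approx X'$ if the difference is at most $C\eps$. For arrays indexed
by $j$ or by $i\in I_1$, the difference is measured in $\|\cdot\|_{\av}$.

\subsection{Steps 1--3}

\begin{lemma}\label{lem:mask}
There is $S_1$ with $\|S_1^{\pm1}\|\le C$ such that $\hat x\approx x'$, where
$x_j'=S_1(x_j-\bar x)$ and $\bar x=\av_jx_j$. Write
$\Theta_{2,ij}=\log\pi+\alpha_i'+u_i'^\top x_j'$ with $u_i'=S_1^{-\top}u_i$. Put
$\zeta_i=|(\hat\alpha_i,\hat u_i)-(\alpha_i',u_i')|$ and $\zeta_j'=|\hat x_j-x_j'|$. Then,
for every $i\le n$,
\begin{equation}\label{eq:zeta}
\zeta_i\le C\eps+\frac Cd\Big|\sum_j(Z_{ij}-\pi_{ij})(1,\hat x_j)\Big|,\qquad
\Big|\frac1{\hat\pi_{ij}}-\frac1{\pi_{ij}}\Big|\le\frac C\pi(\zeta_i+\zeta_j').
\end{equation}
Moreover, $\|\zeta\|_{\av}\le C\eps$ and $\|\hat M-M\|_\circ\le C\eps$.
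\end{lemma}

\begin{proof}
The matrix $X_*=\Theta_2-\log\pi$ has rank at most $K_2+1$. Let $\Delta$ be the error of the
penalized estimate. On the constraint set, each term of the loss has second derivative at
least $c\pi$. For $B_1\ge C_0$, comparison with $X_*$ gives
\[
c\pi|\Delta|^2\le B_1\sqrt d\,(\|\Delta\|_*+\|X_*\|_*-\|X_*+\Delta\|_*)\le C\sqrt d\,|\Delta| .
\]
For the last step, let $\Delta^\perp$ be the part of $\Delta$ orthogonal to both singular
spaces of $X_*$. Then $\|X_*+\Delta^\perp\|_*=\|X_*\|_*+\|\Delta^\perp\|_*$, and
$\rank(\Delta-\Delta^\perp)\le2K_2+2$. It follows that $|\Delta|\le C\sqrt{np/d}$.

After row centering, $X_*$ has entries $u_i^\top(x_j-\bar x)$, and its $K_2$-th singular
value is at least $c\sqrt{np}$. Wedin's perturbation bound gives $\hat x\approx x'$, where
$S_1$ is an orthogonal matrix times the inverse square root of the sample covariance of $x$.
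The projection onto a large ball can only reduce this error.

The loss of each row regression is $cd$-strongly convex on its constraint set. Its gradient
at $(\alpha_i',u_i')$ is within $C\pi\sum_j\zeta_j'\le Cd\eps$ of
$-\sum_j(Z_{ij}-\pi_{ij})(1,\hat x_j)$. This proves the first bound in \eqref{eq:zeta}. The
second follows from $1/\sigma(\log\pi+t)=1+e^{-t}/\pi$. Averaging the square of the first
bound over $I_1$ gives $\|\zeta\|_{\av}\le C\eps+C\|Z-\Pi\|_\circ/\pi\le C\eps$.

Finally, $|\hat M_{ij}-Z_{ij}Y_{ij}/\pi_{ij}|\le C(\zeta_i+\zeta_j')Z_{ij}|Y_{ij}|/\pi_{ij}$.
It suffices to bound the operator norm of this nonnegative majorant. Write
$(Z_{ij}|Y_{ij}|/\pi_{ij})$ as $\bar M$ plus a remainder. The bounded matrix $\bar M$
contributes at most $C(\|\zeta\|_{\av}+\|\zeta'\|_{\av})$ in $\|\cdot\|_\circ$. The remainder
contributes at most $C\eps$, since $\zeta_i,\zeta_j'\le C$.
\end{proof}

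For $f\in\cL$ and $|v|=1$, the function $f(v^\top S_1(x-\bar x))$ is a bounded multiple of
$\tilde f(\tilde v^\top x)$ for some $\tilde f\in\cL$ and $|\tilde v|\le1$. So
\eqref{eq:stein}, the definition of $\eps_0$ and $\hat x\approx x'$ give
\begin{equation}\label{eq:witness}
\av_j\omega(h_j)\approx0,\qquad\av_j\omega(h_j)h_j^\top\approx I,\qquad
\av_j\omega(h_j)f(v^\top\hat x_j)\approx t_{f,v}\,(S_1^\top v,0)
\end{equation}
for scalars $t_{f,v}$, uniformly in $f$ and $v$.

\begin{lemma}\label{lem:columns}
We have $\hat h\approx h'$, where $h_j'=Th_j+t_0$, $\|T^{\pm1}\|\le C$, $|t_0|\le C$, and the
first $K_2$ coordinates of $h_j'$ are $x_j'$. The first $K_2$ rows of $T$ are $(S_1\ 0)$.
\end{lemma}

\begin{proof}
If $k=0$, this is Lemma~\ref{lem:mask}. Let $k\ge1$. By \eqref{eq:M},
$M_{ij}-\gamma_i^\top y_j$ is a sum of two terms of the form $f(v^\top x_j')$, with
$f\in C\cL$ and $|v|=1$. Replace $x'$ by $\hat x$, and $v$ by a nearest point of
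$\mathcal N$. For any bounded weights with $\max_vD_v(w)\le C\eps$, we obtain
\begin{equation}\label{eq:gamma}
(\av_jw_j\hat M_{ij})_i\approx\big((\av_jw_jy_j^\top)\gamma_i\big)_i .
\end{equation}

\emph{Step 2 has a good feasible point.}
Let $w_j^0$ be the last $k$ coordinates of $\omega(h_j)$, and put
$\gamma_i^0=\av_jw_j^0\hat M_{ij}$. By \eqref{eq:witness} and \eqref{eq:gamma},
$\max_vD_v(w^0)\le C\eps$ and $\gamma^0\approx\gamma$. The vectors
$\nu_l=\av_i\phi_i^l\gamma_i^0$ thus satisfy
$cI\preceq\sum_l\nu_l\nu_l^\top\preceq CI$. Since $M$ has bounded entries,
\[
\sum_{l>L}|\nu_l|^2\le\frac{\sigma_{L+1}^2(\hat M)}{|I_1|p}\|w^0\|_{\av}^2
\le C(L^{-1/2}+\eps)^2 .
\]
Hence $\sum_{l\le L}\nu_l\nu_l^\top\succeq cI$ for a constant $L$. By the Cauchy--Binet
formula, some set $S$ of $k$ indices makes $\Xi=\av_i\phi_i^S\gamma_i^{0\top}$ satisfy
$|\det\Xi|\ge c$, and so $\|\Xi^{-1}\|\le C$. The weights $\Xi^{-\top}w_j^0$ are feasible and
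have objective at most $C\eps$.

We may therefore apply \eqref{eq:gamma} to the minimizer. It gives
$\hat\gamma\approx S_2\gamma$, with $S_2=\av_jw_jy_j^\top$ bounded. The equality constraint
gives $(\av_i\phi_i^S\gamma_i^\top)S_2^\top\approx I$, so $\|S_2^{-1}\|\le C$.

\emph{Step 3.}
Replacing $(\hat M,\hat\gamma,\hat x,\hat u)$ by $(M,S_2\gamma,x',u')$ changes the objective
by at most $C\eps$, uniformly over the feasible set. After the replacement, the objective
vanishes at a feasible point with $\tilde y_j=S_2^{-\top}y_j$. It is thus at most $C\eps$ at
the actual minimizer. With $\delta_j=S_2^\top\hat y_j-y_j$, this means that
\[
\big\|\big(\gamma_i^\top\delta_j+\check\beta_i^\top x_j+\check f_i(u_i^\top x_j)\big)_{ij}\big\|_\circ\le C\eps
\]
for some $|\check\beta_i|\le C$ and $\check f_i\in C\cL$. After rescaling,
Lemma~\ref{lem:rigid} gives $\hat y\approx S_2^{-\top}\{y+a(x)\}$.
\end{proof}

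\subsection{Step 4}\label{app:rows}

Define the coupling $A_m'=T^{-\top}A_m$. Then $A_2'g_i=(u_i',0)$. Put $b_i'=A_1'g_i$ and
$z_i=(u_i',b_i')$. The numbers $b_i'^\top h_j'$ and $\Theta_{1,ij}$ differ by a row constant.
Each of (R1)--(R3) is invariant under this change of coordinates, and the possible couplings
$A'$ lie in a compact set on which the same conditions hold.

\begin{lemma}\label{lem:rows}
For $i\notin I_1$, there is a scalar $\theta_i$, determined by $\mathcal D$ and $\xi_i$, such
that $|\theta_i|\le B_6-1$ and
\[
e_i:=|\hat z_i-z_i-\theta_iNz_i|\quad\text{satisfies}\quad
\E[e_i^3\mid\mathcal D,\xi_i]\le C\eps^3 .
\]
\end{lemma}

\begin{proof}
We have $T^{-\top}(S_1^\top v,0)=(v,0)$. By \eqref{eq:witness}, the weights
$T^{-\top}\omega(h_j)$ have objective at most $C\eps$ in Step 4. So does $\hat w$.

Write $M_{ij}=\text{const}_i+b_i'^\top h_j'+|u_i'|f(v_0^\top x_j')$, where the constant is
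bounded, $f\in C\cL$, and $u_i'=|u_i'|v_0$ with $|v_0|=1$. Replace $h'$ by $\hat h$, and
$v_0$ by a nearest $v\in\mathcal N$. The three terms of the objective then give
\[
\av_j\hat w_jM_{ij}\approx b_i'+\theta_i(u_i',0),\qquad
\theta_i=(v,0)^\top\av_j\hat w_jf(v^\top\hat x_j).
\]
The bound on $\theta_i$ involves only the radii $B_1,\dots,B_5$, so it is at most $B_6-1$.

Now condition on $\mathcal D$ and $\xi_i$. Let $X_j$ be any of $Z_{ij}$, $Z_{ij}Y_{ij}$ or
$Z_{ij}|Y_{ij}|$. These variables are independent over $j$, and $\E|X_j|^l\le C\pi$ for
$1\le l\le6$. For fixed bounded $v_j$, Rosenthal's inequality gives
\[
\Big\|\frac1d\sum_jv_j(X_j-\E X_j)\Big\|_{L^6}\le Cd^{-1/2} .
\]
Hence $\zeta_i$ and $\av_j\hat w_j(Z_{ij}Y_{ij}/\pi_{ij}-M_{ij})$ have $L^6$ norm at most
$C\eps$. By \eqref{eq:zeta}, using $\hat\pi_{ij}$ in place of $\pi_{ij}$ adds at most
\[
\frac{C\zeta_i}d\sum_jZ_{ij}|Y_{ij}|+\frac Cd\sum_j\zeta_j'Z_{ij}|Y_{ij}| .
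\]
This has $L^3$ norm at most $C\eps$, by H\"older's inequality and $\av_j\zeta_j'\le C\eps$.
\end{proof}

Since $N^2=0$, for all $|t|\le B_6$,
\begin{equation}\label{eq:line}
|\hat z_i+tN\hat z_i-z_i-(t+\theta_i)Nz_i|\le Ce_i .
\end{equation}

\subsection{Geometry of the Shared Structure}

For a coupling with $\spn(A_2)=\R^{K_2}\times\{0\}$, put $Q_*g=\cP_{V_*}^\perp Nz(g)$. Then
$Q_*g=0$ exactly when $A_2g\in A_1(\ker A_2)$. Also $q=K_2+s-r$. So (R3) gives
\begin{equation}\label{eq:rankQ}
\ker A_2\subset\ker Q_*,\qquad\rank Q_*=\min(q,K_2).
\end{equation}
On a compact set of regular couplings, the nonzero singular values of $Q_*$ are bounded
below.

\begin{lemma}\label{lem:geometry}
Fix $L\ge1$ and a compact set of couplings satisfying (R1). For $V\in\mathcal V$, put
$\eta=\|\cP_V-\cP_{V_*}\|$ and $\rho(g)=\rho_{V,L}(z(g))$.
\begin{enumerate}
\item[(i)] For each $\eta_0>0$ there is $c(\eta_0)>0$ such that
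$\PP\{\rho(g)\ge c(\eta_0)\}\ge c(\eta_0)$ whenever $\eta\ge\eta_0$.
\item[(ii)] If the couplings are regular, then $\PP\{\rho(g)\ge c\eta\}\ge c\eta^{\iota}$,
where $\iota=1$ for $q=1$ and $\iota=0$ for $q\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Pg=\cP_V^\perp z(g)$ and $Qg=\cP_V^\perp Nz(g)$. Then
\[
\rho(g)=\min_{|t|\le L}|Pg+tQg|,\qquad c\eta\le\|P\|\le C\eta,\qquad\|Q-Q_*\|\le C\eta .
\]
The $\R^s$ component of $z(g)+tNz(g)$ is $(A_1+tA_2)g$, and the projection of $V$ onto $\R^s$
has dimension at most $K_1$. Therefore
\begin{equation}\label{eq:pencil}
\sigma_{K_1+1}(A_1+tA_2)\le\|P+tQ\| .
\end{equation}

(i) Suppose that $\rho$ vanishes identically. Then $P+tQ=0$ for some $t$. This follows from
Lemma~\ref{lem:parallel} if $\rank Q\ge2$. Otherwise it follows from $\ker Q\subset\ker P$
and $\spn(P)\subset\spn(Q)$. By \eqref{eq:pencil} and (R1), $t=0$, and so $\eta=0$.
Compactness now bounds $\max_{|g|\le1}\rho(g)$ below on $\{\eta\ge\eta_0\}$. Since $\rho$ is
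homogeneous and $C$-Lipschitz, it is bounded below on a ball of fixed radius inside
$\mathbb B(1/B)$.

(ii) We first show that $\sigma_{K_1+1}(A_1+tA_2)\ge c|t|$ for $|t|\le L$. By (R2), there are
unit vectors $v\in\ker A_1$ and $w\perp\spn(A_1)$ with $w^\top A_2v\ge c$. Compress
$A_1+tA_2$ to the $K_1$ leading singular vectors of $A_1$, together with $w$ and $v$. The
determinant is $t\,(w^\top A_2v)\prod_{l\le K_1}\sigma_l(A_1)+O(t^2)$. This proves the bound
for small $t$, and (R1) with compactness proves it for the rest. Together with
\eqref{eq:pencil} and $c\eta\le\|P+tQ\|+C|t|$, it yields
\begin{equation}\label{eq:sep}
\min_{|t|\le L}\|P+tQ\|\ge c\eta .
\end{equation}

Let $q=1$, and regard $P$ and $Q$ as linear functionals. By the minimax theorem and
\eqref{eq:sep}, some $|g_0|\le1$ satisfies $Pg_0-L|Qg_0|\ge c\eta$. Since $\|P\|\le C\eta$,
we have $\rho\ge c\eta$ on
\[
\{g_0/(2B)+v:\ |v|\le c',\ |Qv|\le c'\eta\}
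\]
for a small constant $c'$. This set has probability at least $c\eta$.

Let $q\ge2$. By (i), we may assume that $\eta$ is small. Then $\sigma_2(Q)\ge c$ by
\eqref{eq:rankQ}. By Lemma~\ref{lem:parallel}, the linear map sending $P$ to the quadratic
form $Pg\wedge Qg$ has kernel $\R Q$. Compactness of $\{Q:\|Q\|\le C,\ \sigma_2(Q)\ge c\}$
gives
\[
\max_{|g|\le1}|Pg\wedge Qg|\ge c\min_{t\in\R}\|P+tQ\|\ge c\eta .
\]
Here \eqref{eq:sep} applies because the minimizing $t$ has $|t|\le2\|P\|/\|Q\|\le L$. The
quadratic form is $C\eta$-Lipschitz on the unit ball. Its norm therefore exceeds $c\eta$ on a
ball of fixed radius inside $\mathbb B(1/B)$. Finally, $Pg\wedge Qg=(Pg+tQg)\wedge Qg$
implies $|Pg\wedge Qg|\le C\rho(g)$ there.
\end{proof}

\subsection{Steps 5 and 6}

Here $V_*$ and $Q_*$ refer to the coupling $A'$. Put
$\hat\eta=\|\cP_{\hat V}-\cP_{V_*}\|$.

\begin{lemma}\label{lem:V}
For regular couplings, $\E[\hat\eta^2\mid\mathcal D]\le C\eps^2$ on $\mathcal E$.
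\end{lemma}

\begin{proof}
Condition on $\mathcal D$. The rows in $I_2$ are then independent. Let $\bar e$ be the
average of their $e_i$. By \eqref{eq:line},
\[
\rho_{V,B_6}(\hat z_i)\ge\rho_{V,2B_6}(z_i)-Ce_i,\qquad\rho_{V_*,B_6}(\hat z_i)\le Ce_i .
\]
Also, $\PP(e_i\le C\eps\mid\mathcal D,\xi_i)\ge1/2$. Let $V$ be a net point at distance
$\eta\ge C_1\eps$ from $V_*$, with $C_1$ large. By Lemma~\ref{lem:geometry}(ii), each row has
$\rho_{V,B_6}(\hat z_i)\ge c\eta$ with probability at least $c\eta^\iota$. Chernoff's
inequality and a union bound give $\mathcal J(V)\ge c\eta^{1+\iota}$ for all such $V$, except
with probability $n^Ce^{-c\sqrt n}$. We have used $\eps\ge p^{-1/2}$.

The function $\mathcal J$ is $C(1+\bar e)$-Lipschitz in $V$. Comparing $\hat V$ with a net
point near $V_*$ gives, outside the exceptional event,
\[
\hat\eta^{1+\iota}\le C\{\eps^{1+\iota}+\mathcal J(V_*)+(1+\bar e)/n\}.
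\]
For $q\ge2$, the result follows from $\mathcal J(V_*)\le C\bar e$.

For $q=1$, we need $\E[\mathcal J(V_*)\mid\mathcal D]\le C\eps^2$. Now $V_*$ is a hyperplane.
Put $\tau_i=|Q_*g_i|$. If $\tau_i>Ce_i$, then by \eqref{eq:line} the points
$\hat z_i+tN\hat z_i$ with $t=-\theta_i\pm1$ lie on opposite sides of $V_*$. In that case
$\rho_{V_*,B_6}(\hat z_i)=0$. Hence
\[
\E[\rho_{V_*,B_6}(\hat z_i)\mid\mathcal D,\xi_i]
\le C\,\E[e_i1\{Ce_i\ge\tau_i\}\mid\mathcal D,\xi_i]\le C\min(\eps,\eps^3/\tau_i^2).
\]
The density of $\tau_i$ is bounded, so the right side has expectation at most $C\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $i\in I_3$. By \eqref{eq:line}, and by comparing $\hat t_i$ with $-\theta_i$,
\[
|\hat t_i+\theta_i|\,|Q_*g_i|=\dist\{z_i+(\hat t_i+\theta_i)Nz_i,V_*\}
\le\rho_{\hat V,B_6}(\hat z_i)+C(e_i+\hat\eta)\le C(e_i+\hat\eta).
\]
Let $\tau(g)$ be the value of $|Q_*g|$ for the original coupling $A$. The change of
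coordinates $(u,b)\mapsto(S_1^{-\top}u,T^{-\top}b)$ is well conditioned and commutes with
$N$. So $|Q_*g|\ge c\tau(g)$. Clipping can only reduce the distance to the bounded numbers
$b_i'^\top h_j'$. On $\mathcal E$, we conclude that
\begin{equation}\label{eq:rowloss}
\av_j(\hat\Theta_{ij}-b_i'^\top h_j')^2\le
C\Big[\eps^2+e_i^2+|u_i|^2\min\Big\{1,\frac{(e_i+\hat\eta)^2}{\tau(g_i)^2}\Big\}\Big].
\end{equation}
The vector $g_i$ is independent of $\mathcal D$ and of the rows $I_2$. Lemmas~\ref{lem:rows}
and \ref{lem:V}, with \eqref{eq:event}, give
$\E[1_{\mathcal E}(e_i+\hat\eta)^2\mid g_i]\le C/d$. The loss is bounded on $\mathcal E^c$.
By Jensen's inequality conditionally on $g_i$, and by summing over the three folds,
\[
\E\,\ell(\hat\Theta,\Theta_1)\le\frac Cd+C\,\E\Big[|u|^2\min\Big\{1,\frac1{d\,\tau(g)^2}\Big\}\Big].
\]
If $q\ge K_2$, then $\ker Q_*=\ker A_2$ by \eqref{eq:rankQ}. Thus $|u|\le C\tau(g)$, and the
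bound is $C/d$. If $q<K_2$, then $Q_*$ has rank $q$, and the expectation is at most
\[
C\int_0^C\min\{1,(d\tau^2)^{-1}\}\tau^{q-1}\,d\tau\le C\Psi(d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}(i)]
Lemma~\ref{lem:rows} and inequality \eqref{eq:rowloss} require only (R1). Fix $\eta_0>0$, and
repeat the first part of the proof of Lemma~\ref{lem:V} with Lemma~\ref{lem:geometry}(i).
With probability tending to one, $\mathcal J$ is bounded below by a positive constant on the
net points with $\eta\ge\eta_0$. Its minimum over the net tends to zero in probability. Hence
$\hat\eta\to0$ in probability, uniformly over $\mathcal M(A)$.

Inequality \eqref{eq:pencil} at $V=V_*$, together with (R1), shows that $Q_*\ne0$. So
$\tau(g)$ has a bounded density. The result follows from \eqref{eq:rowloss} and
\eqref{eq:event} by bounded convergence.
\end{proof}

\section{Proof of the Lower Bound}

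\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use the linear model \eqref{eq:linear} with $\varsigma=1$. Take the $\theta_i$ independent
and uniform on $[-\theta_*,\theta_*]$, independently of the embeddings. This model belongs to
$\mathcal M(A)$. Condition on $H$. With probability at least $1/2$, its sample covariance is
bounded below by $cI$, and we assume this. The rows are now independent. It therefore
suffices to bound the Bayes risk for one row, allowing randomized estimators.

The parameter of the row is $\vartheta=(g,\theta)$. Its density is bounded below on
$\mathcal U=\mathbb B(1/B)\times[-\theta_*,\theta_*]$. The law of the row depends only on
$m(\vartheta)=(I+\theta N)z(g)$. Changing a log-odds by $\Delta$ costs at most
$C\pi\Delta^2$ in Kullback--Leibler divergence. Changing the location of an observed logistic
variable by $\Delta$ costs at most $\Delta^2/4$. The divergence between two row laws is thus
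at most $Cd\,|m(\vartheta)-m(\vartheta')|^2$.

Let $\mathcal R(\vartheta)$ be the risk for the row. The row loss is a squared seminorm. By
Pinsker's inequality and Le Cam's two-point bound, there is $c_1>0$ such that
\begin{equation}\label{eq:lecam}
|m(\vartheta)-m(\vartheta')|\le c_1d^{-1/2}\quad\Longrightarrow\quad
\mathcal R(\vartheta)+\mathcal R(\vartheta')\ge c|A_1(g-g')|^2 .
\end{equation}
First translate $g$ by a small multiple of $d^{-1/2}$ along a leading right singular vector
of $A_1$. Integrating \eqref{eq:lecam} over $|g|\le1/(2B)$ gives a Bayes risk of at least
$c/d$. It remains to treat $q\in\{1,2\}$ with $q<K_2$.

Since $Nz(g)-Q_*g\in V_*$, there is a bounded linear map $W$ with $z(Wg)=Nz(g)-Q_*g$. For
small $\delta>0$, pair $\vartheta=(g,\theta)$ with
\[
\vartheta'=(g',\theta')=(g-\delta Wg,\ \theta+\delta).
\]
Then $z(g')=(I-\delta N)z(g)+\delta Q_*g$. Using $N^2=0$, we obtain
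\begin{gather*}
|m(\vartheta')-m(\vartheta)|\le C\delta|Q_*g|,\qquad
|A_1(g-g')|\ge\delta(|A_2g|-|Q_*g|),\\
|Q_*g'-Q_*g|\le\delta|Q_*g| .
\end{gather*}
By \eqref{eq:rankQ} and $q<K_2$, there is $g_0\in\ker Q_*$ orthogonal to $\ker A_2$, with
$|g_0|=1/(4B)$. On a ball $O$ of small fixed radius around $g_0$, we have $|A_2g|\ge c$. Let
$\tau_0$ and $c_2$ be small constants. For dyadic $\tau\in[d^{-1/2},\tau_0]$, put
\[
\mathcal U_\tau=\{(g,\theta):g\in O,\ \tau/2<|Q_*g|\le\tau,\ |\theta|\le\theta_*/2\},\qquad
\delta_\tau=\frac{c_2}{\tau\sqrt d}\le c_2 .
\]
The set $\mathcal U_\tau$ has volume at least $c\tau^q$. On it, \eqref{eq:lecam} applies with
$\delta=\delta_\tau$ and gives
$\mathcal R(\vartheta)+\mathcal R(\vartheta')\ge c\delta_\tau^2$.

The pairing is affine, with Jacobian determinant between $1/2$ and $2$. It maps
$\mathcal U_\tau$ into $\mathcal U\cap\{\tau/4\le|Q_*g|\le2\tau\}$. So each point of
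$\mathcal U$ belongs to a bounded number of the sets $\mathcal U_\tau$ and their images.
Therefore
\[
\int_{\mathcal U}\mathcal R(\vartheta)\,d\vartheta\ \ge\ c\sum_\tau\tau^q\delta_\tau^2
\ \ge\ \frac cd\sum_\tau\tau^{q-2}.
\]
The last expression is at least $cd^{-1/2}$ for $q=1$, and at least $cd^{-1}\log d$ for
$q=2$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Y.~A, G.~Zhang, Y.~Zeng and B.~Zhang (2025). Computational efficient and minimax optimal
nonignorable matrix completion. arXiv:2504.04016.

A.~Agarwal, M.~Dahleh, D.~Shah and D.~Shen (2026). Synthetic nearest neighbors: extending
synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.

H.~Ahn and J.~L.~Powell (1993). Semiparametric estimation of censored selection models with a
nonparametric selection mechanism. \emph{J. Econometrics} 58.

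F.~Bach (2017). On the equivalence between kernel quadrature rules and random feature
expansions. \emph{J. Mach. Learn. Res.} 18.

A.~S.~Bandeira and R.~van Handel (2016). Sharp nonasymptotic bounds on the norm of random
matrices with independent entries. \emph{Ann. Probab.} 44.

S.~Bhattacharya and S.~Chatterjee (2022). Matrix completion with data-dependent missingness
probabilities. \emph{IEEE Trans. Inform. Theory} 68.

M.~Bre\v sar and P.~\v Semrl (1999). On locally linearly dependent operators and derivations.
\emph{Trans. Amer. Math. Soc.} 351.

X.~Chen, X.~Niu, G.~Xu and J.~Zhu (2026). Noisy matrix completion under informative
missingness. arXiv:2610.04859.

M.~Das, W.~K.~Newey and F.~Vella (2003). Nonparametric estimation of sample selection models.
\emph{Rev. Econ. Stud.} 70.

M.~A.~Davenport, Y.~Plan, E.~van den Berg and M.~Wootters (2014). 1-bit matrix completion.
\emph{Inf. Inference} 3.

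G.~Duvaut and J.-L.~Lions (1976). \emph{Inequalities in Mechanics and Physics}. Springer.

G.~P.~Galdi (2011). \emph{An Introduction to the Mathematical Theory of the Navier--Stokes
Equations}, 2nd ed. Springer.

J.~J.~Heckman (1979). Sample selection bias as a specification error. \emph{Econometrica} 47.

D.~A.~Hirshberg and S.~Wager (2021). Augmented minimax linear estimation.
\emph{Ann. Statist.} 49.

Y.~Jedra, S.~Mann, C.~Park and D.~Shah (2023). Exploiting observation bias to improve matrix
completion. arXiv:2306.04775.

H.~Jin, Y.~Ma and F.~Jiang (2022). Matrix completion with covariate information and
informative missingness. \emph{J. Mach. Learn. Res.} 23.

D.~Kim and Y.~J.~Lee (2025). Point-identifying semiparametric sample selection models with no
excluded variable. arXiv:2502.05353.

O.~Klopp (2015). Matrix completion by singular value thresholding: sharp bounds.
\emph{Electron. J. Stat.} 9.

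V.~Koltchinskii, K.~Lounici and A.~B.~Tsybakov (2011). Nuclear-norm penalization and optimal
rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39.

J.~Li, J.~Wang, R.~K.~W.~Wong and K.~C.~G.~Chan (2024). A pairwise pseudo-likelihood approach
for matrix completion with informative missingness. \emph{NeurIPS} 37.

W.~Ma and G.~H.~Chen (2019). Missing not at random in matrix completion: the effectiveness of
estimating missingness probabilities under a low nuclear norm assumption. \emph{NeurIPS} 32.

X.~Mao, R.~K.~W.~Wong and S.~X.~Chen (2021). Matrix completion under low-rank missing
mechanism. \emph{Statist. Sinica} 31.

B.~M.~Marlin, R.~S.~Zemel, S.~Roweis and M.~Slaney (2007). Collaborative filtering and the
missing at random assumption. \emph{UAI}.

A.~Sportisse, C.~Boyer and J.~Josse (2020). Imputation and low-rank estimation with missing
not at random data. \emph{Stat. Comput.} 30.

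T.~M.~Stoker (1986). Consistent estimation of scaled coefficients. \emph{Econometrica} 54.

J.~A.~Tropp (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12.

A.~W.~van der Vaart and J.~A.~Wellner (1996). \emph{Weak Convergence and Empirical
Processes}. Springer.
\endgroup

\end{document}
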